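# ON SAMPLING RATES IN RECURSIONS THAT LEARN THEIR OWN CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recursions that simulate only at the current iterate, and so must infer curvature from their own trajectory. The leading example is BFGS with each gradient replaced by a fresh Monte Carlo estimate. Pasupathy, Glynn, Ghosh, and Hashemi showed that recursions of superlinear order remain *efficient*, meaning as accurate as the simulation budget allows, under super-exponentially growing sample sizes. Their model, however, supplies the curvature with each estimate. We ask how fast the sample sizes $m_k$ can grow when curvature has to be learned, and find that the limit is $\exp(\Theta(k^2))$. Unmodified BFGS, started near the solution, is efficient with high probability for sample sizes up to $\theta^{k^2/2}$, where $\theta^{d-1}<2$ for sample means in dimension $d$. Its matrices also converge to the true inverse Hessian. Conversely, no recursion of this kind is efficient under super-exponential sampling, and its normalized error can have a bounded logarithmic moment only if $\log m_k=\mathcal O(k^2)$. By this standard, spending a budget $W$ efficiently takes order $\sqrt{\log W}$ iterations, and BFGS attains that order.

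## 1. INTRODUCTION.

We consider the minimization of a smooth function $f:\mathbb R^d\to\mathbb R$ whose gradient must be estimated by simulation. A simple approach is to pass the estimates to a standard quasi-Newton method. If $G_k$ estimates $\nabla f(X_k)$ using simulation effort $m_k$, the BFGS recursion with unit steps is

$$s_k=-H_kG_k,\qquad X_{k+1}=X_k+s_k,\qquad H_{k+1}=U(H_k,s_k,y_k), \tag{1.1}$$

where $y_k=G_{k+1}-G_k$ and

$$U(H,s,y)=(I-\rho sy^T)H(I-\rho ys^T)+\rho ss^T,\qquad \rho=1/(s^Ty).$$

For definiteness the update is skipped if $s_k^Ty_k\le0$. This never happens on the events we study.

Pasupathy, Glynn, Ghosh, and Hashemi [14] ask how $m_k$ should grow in simulation-based recursions. They find that a recursion of order $q>1$ is efficient under all geometric schedules, and under super-exponential schedules $m_{k+1}=\lambda_tm_k^t$ with $t<q$. Faster schedules are attractive because they spend the same budget in fewer sequential stages.

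A quasi-Newton recursion is the motivating example in [14], but the theory there does not cover (1.1). It assumes that the entire step, curvature included, is estimated to the accuracy of the current sample. In (1.1), curvature comes from differences of older and noisier estimates. Moreover, the more accurate the iterates are, the shorter the differencing intervals become. This leads to three questions.

- *Q.1* Is (1.1) consistent when successive gradients are estimated from independent samples?
- *Q.2* Which sampling rates make it efficient?
- *Q.3* Could another way of learning curvature from the iterates support much faster sampling?

Earlier work usually protects $y_k$ from noise. Jalilzadeh et al. [8] obtain the optimal order of sample complexity with geometric sample sizes, and Zhou et al. [18] obtain superlinear convergence with faster-growing ones. Both evaluate the same sample at two points. Without common random numbers, Xie, Byrd, and Nocedal [17] lengthen the differencing interval and prove convergence to a neighborhood of the solution, while [7, 13] modify the method in other ways. Dennis and Walker [5] give local improvement theorems for quasi-Newton methods with deterministic errors.

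The noise-free theory does not settle Q.2 either. BFGS need not have any order $q>1$, even with exact line searches [12]. The explicit rates in [9, 16] have the form $(C/k)^{k/2}$, which keeps pace with the sampling error only if $\log m_k=\mathcal O(k\log k)$. The greedy and randomized updates in [11] reach $\exp(-ck^2/d)$, but use exact Hessian-vector products.

Regarding Q.3, the conflict between staying near a root and learning the slope there goes back to Lai and Robbins [10]. Lower bounds for batched optimization [6] constrain only the final output, and concern about $\log\log W$ stages. We know of no earlier answer to Q.2 or Q.3.

### 1.1. Summary and Insight from Main Results.

Theorem 5.1 answers Q.1 locally. Noise keeps each iterate from landing much closer to the solution than the previous sample warrants. When sample sizes grow quickly, the next step is therefore long compared with the noise in $y_k$.

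Theorem 6.4, the main result, addresses Q.2. Suppose the estimator's error decays as $m^{-\alpha}$. Then BFGS is efficient for schedules ranging from powers of $k!$ up to $\theta^{k^2/2}$, provided that

$$\theta^{2\alpha(d-1)}<2.$$

The mechanism is a feedback. While the iterates are at the noise level, $H_k$ must be accurate in every direction, because the noise would expose any error in it. While they are far above that level, the secant pairs are nearly exact and BFGS repairs $H_k$. Theorem 6.5 shows that a restriction on $\theta$ is necessary already when $d=2$.

Theorem 6.1 answers Q.3. For every recursion that simulates only at its iterates, all super-exponential schedules are inefficient. If the normalized error is to have a bounded logarithmic moment, the exponent $k^2$ cannot be improved. Along $\theta^{k^2/2}$, the normalized error is at least $e^{-1}\theta^{\alpha(d+1)/2}$ in geometric mean. Both the positive and the negative results are thus governed by $\theta^{\alpha d}$.

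### 1.2. Paper Organization.

Sections 2 and 3 contain notation and assumptions, and Section 4 gives two examples. Consistency is treated in Section 5 and efficiency in Section 6. Section 7 describes what remains open.

## 2. NOTATION AND CONVENTION.

(i) $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. (ii) $\log^+x=\log\max(x,1)$. (iii) $Y_k=\mathcal O_p(a_k)$ means that $\{Y_k/a_k\}$ is tight. (iv) Unless stated otherwise, $C$ and the constants in $\mathcal O(\cdot)$ are deterministic and depend only on $d$, $f$, and the constant $\kappa$ of Assumption 3.2. (v) For a deterministic schedule $m_k\ge1$ and an estimator rate $\alpha>0$, we write

$$\sigma_k=m_k^{-\alpha},\qquad r_k=\sigma_k/\sigma_{k-1}\quad(k\ge1).$$

**Definition 2.1.** *(Growth of a schedule.) A schedule is accelerating if the ratios $m_k/m_{k-1}$ exceed one, are nondecreasing, and tend to infinity. It is LogQuadratic$(\theta)$, $\theta>1$, if $m_{k+1}m_{k-1}=\theta m_k^2$, so that $\log m_k\sim\frac12k^2\log\theta$. As in [14], it is SupExponential$(\lambda_t,t)$, $t>1$, if $m_{k+1}=\lambda_tm_k^t$.*

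All schedules below are accelerating, so $r_k\downarrow0$.

## 3. PROBLEM SETTING AND ASSUMPTIONS.

At iteration $k$ the simulation returns

$$G_k=\nabla f(X_k)+\sigma_k\xi_k.$$

A *one-point recursion* is any rule that chooses $X_k$ as a measurable function of $G_0,\dots,G_{k-1}$ and an independent random seed. The rule may have unlimited memory and may depend on the schedule, but it has no other access to $f$. BFGS with a fixed $X_0$ and a fixed symmetric $H_0$ is an example. We let $\mathcal F_k$ be the $\sigma$-algebra generated by the seed and $G_0,\dots,G_k$.

### 3.1. Assumptions.

**Assumption 3.1.** *The point $x^*$ satisfies $\nabla f(x^*)=0$, the matrix $A=\nabla^2f(x^*)$ is positive definite, and $\nabla^2f$ is Lipschitz on a neighborhood $\mathcal V$ of $x^*$.*

**Assumption 3.2.** *There is $\kappa<\infty$ such that, almost surely on $\{X_k\in\mathcal V\}$, for all $z\in\mathbb R^d$ and $h>0$,*

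$$\mathbb E[\|\xi_k\|\mid\mathcal F_{k-1}]\le\kappa,\qquad \mathbb P(\|\xi_k-z\|\le h\mid\mathcal F_{k-1})\le\kappa(h^d+\sigma_k).$$

The first inequality is the estimator assumption of [14], imposed here on the gradient alone. The second says that the noise is nondegenerate. Its term $\sigma_k$ allows for discrete simulation output.

### 3.2. Work and Efficiency.

The iterate $X_{k+1}$ costs $W_k=\sum_{j\le k}m_j\sim m_k$ units of work, and the canonical error for that work is $W_k^{-\alpha}$ [14]. We therefore study the normalized error

$$Z_{k+1}=\|X_{k+1}-x^*\|/\sigma_k.$$

A recursion is *efficient* on an event $\mathcal C$ of positive probability if $X_k\to x^*$ on $\mathcal C$ and $\mathbb I_{\mathcal C}Z_k=\mathcal O_p(1)$. It is *log-efficient* on $\mathcal C$ if, in addition, $\sup_k\mathbb E[\mathbb I_{\mathcal C}\log^+Z_k]<\infty$. This extra requirement is weaker than a bound on any positive moment of $\mathbb I_{\mathcal C}Z_k$.

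## 4. EXAMPLES.

### 4.1. BFGS with Sample-Mean Gradients.

Let $G_k$ be the mean of $\lceil m_k\rceil$ fresh iid unbiased gradient observations. Suppose that on $\mathcal V$ their third moments are bounded and their covariance is uniformly positive definite. By the multivariate Berry–Esseen theorem [1], the standardized mean and the standard normal law assign probabilities within $\mathcal O(m_k^{-1/2})$ of each other to every convex set. Assumption 3.2 follows with $\alpha=1/2$.

### 4.2. BFGS with Kiefer–Wolfowitz Gradients.

Suppose only unbiased function observations are available, with bounded third moments and variance bounded away from zero near $x^*$. Form $G_k$ from central differences of independent sample means, with spacing $m_k^{-1/6}$. The bias is $\mathcal O(m_k^{-1/3})$ by Assumption 3.1. After shrinking $\mathcal V$, the same argument gives Assumption 3.2 with $\alpha=1/3$.

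## 5. CONSISTENCY.

The following result combines the bounded deterioration argument of [2, 5] with a lower bound on the step lengths that comes from the noise. For $X_0\ne x^*$, set $r_0=\max(r_1,\sigma_0/\|X_0-x^*\|)$.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, let $\delta>0$ be small enough, and suppose that $X_0\ne x^*$ and*

$$\|X_0-x^*\|+\|H_0-A^{-1}\|+\sum_{k\ge0}r_k^{1/3}\le\delta. \tag{5.1}$$

*Then there is an event $\mathcal C$ with $\mathbb P(\mathcal C)\ge1-C\sum_kr_k^{1/3}$ on which no update is skipped, $\|H_k-A^{-1}\|\le C\delta$, and $\|X_k-x^*\|\le(C/k)^{k/2}$ for all $k\geq1$.*

*Proof.* BFGS is affine invariant. At the cost of constant factors in $\kappa$, $r_0$, and $\delta$, we take $x^*=0$ and $A=I$, here and in all later proofs about BFGS. Write

$$E_k=H_k-I,\qquad u_k=s_k/\|s_k\|,\qquad Q_k=I-u_ku_k^T,\qquad \hat E_k=Q_kE_kQ_k,$$

$$a_k=\|E_ku_k\|,\qquad b_k=\|y_k-s_k\|/\|s_k\|.$$

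On the set where $\|H\|\le2$ and $\|y-s\|\le\|s\|/2$, the map $U$ is smooth and homogeneous of degree zero in $(s,y)$. Hence $\partial_yU=\mathcal O(1/\|s\|)$ there. Since $U(H_k,s_k,s_k)=I+\hat E_k$, on that set we have

$$E_{k+1}=\hat E_k+\mathcal O(b_k). \tag{5.2}$$

Let $w_k=r_k^{1/3}$. Let $\mathcal C_k$ be the event that $\|\xi_j\|\le1/w_j$ and $\|X_j\|\ge\sigma_j/w_j^2$ for all $j\le k$, and let $\mathcal C=\bigcap_k\mathcal C_k$. The condition on $\|X_0\|$ holds by the definition of $r_0$. On $\mathcal C_j$, provided $X_j$ is near $0$,

$$\|G_j-X_j\|\le(w_j+C\|X_j\|)\|X_j\|,\qquad X_{j+1}=-E_jG_j-(G_j-X_j).$$

As long as $\|E_j\|\le1/10$, it follows that $\|X_{j+1}\|\le\|X_j\|/4$, and that $\|s_j\|$ and $\|G_j\|$ are within a factor two of $\|X_j\|$. Also $y_j-s_j=(G_{j+1}-X_{j+1})-(G_j-X_j)$, so $b_j\le C(w_j+\|X_j\|)$ on $\mathcal C_{j+1}$. These bounds sum to $\mathcal O(\delta)$. Induction using (5.2) now shows that on $\mathcal C_k$,

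$$\sum_{j<k}b_j=\mathcal O(\delta),\qquad \|E_k\|=\mathcal O(\delta),\qquad \|X_{k+1}\|=\mathcal O(\delta)\|X_k\|. \tag{5.3}$$

In particular, no update is skipped on $\mathcal C$.

Next, $G_{k+1}=y_k-H_k^{-1}s_k$. On $\mathcal C$ this gives

$$G_{k+1}/\|s_k\|=H_k^{-1}E_ku_k+\mathcal O(b_k),\qquad \|X_{k+1}\|\le C(a_k+b_k)\|X_k\|. \tag{5.4}$$

Since $\|\hat E_k\|_F^2\le\|E_k\|_F^2-a_k^2$, (5.2) and (5.3) imply $\sum_k(a_k+b_k)^2\le C$. As in [9], the arithmetic-geometric mean inequality then yields $\|X_k\|\le(C/k)^{k/2}$.

It remains to bound $\mathbb P(\mathcal C)$. Condition on $\mathcal F_{k-1}$, on the event $\mathcal C_k^-=\mathcal C_{k-1}\cap\{\|X_k\|\ge\sigma_k/w_k^2\}$, where $\mathcal C_{-1}$ is the whole space. Regard $H_k$ and $X_{k+1}$ as functions of $\zeta=\sigma_k\xi_k$ on the ball $\|\zeta\|\le\sigma_k/w_k$. The estimates (5.3) hold throughout this ball. Since $1/\|s_{k-1}\|=\mathcal O(\delta/\|X_k\|)$, and $H_0$ is constant,

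$$\partial_\zeta H_k=\mathcal O(\delta/\|X_k\|),\qquad \partial_\zeta X_{k+1}=\partial_\zeta s_k=-I+\mathcal O(\delta). \tag{5.5}$$

The admissible values of $\xi_k$ that give $Z_{k+1}\le h$ therefore form a set of diameter at most $4h$. By Assumption 3.2,

$$\mathbb P(\mathcal C_k\cap\{Z_{k+1}\le h\})\le C(h+\sigma_k),\qquad 0<h\le1. \tag{5.6}$$

The condition on $\|X_{k+1}\|$ in $\mathcal C_{k+1}$ reads $Z_{k+1}\ge w_{k+1}$. Apply (5.6) with $h=w_{k+1}$, apply Markov's inequality to $\|\xi_k\|$, note that $\sigma_k\le w_k$, and sum over $k$. □

Condition (5.1) does not require the schedule to be tuned to the initial error. From any start close enough to $(x^*,A^{-1})$ with $X_0\neq x^*$, it holds for every LogQuadratic$(\theta)$ schedule with $m_0$ and $m_1/m_0$ large. It also holds for $m_k=m_0c^k(k!)^p$ with $p>3/\alpha$ and $m_0,c$ large.

## 6. CONVERGENCE RATES AND EFFICIENCY.

We first establish a limit that applies to every one-point recursion, and then show that BFGS reaches it. Let

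$$R_k=\|\nabla f(X_k)\|/(\sqrt d\,\sigma_{k-1}).$$

For standard normal noise, $R_k$ compares the gradient at $X_k$ with the root mean squared error of the latest estimate. For a positive definite quadratic, $R_k$ and $Z_k$ agree up to constant factors.

**Theorem 6.1.** *(Arbitrary one-point recursions.) Fix an accelerating schedule and a one-point recursion. Let $f(x)=\frac12x^TAx-\ell^Tx$, and let the $\xi_k$ be iid standard normal. For Lebesgue-almost every $(A,\ell)$ with $A$ positive definite, the following hold.*

*(i) If $\limsup_kk^{-2}\log m_k=\infty$, the recursion is not log-efficient on any event.*

*(ii) If the schedule is LogQuadratic$(\theta)$, then almost surely*

$$\liminf_k\Big(\prod_{j=1}^k\max(1,R_j)\Big)^{1/k}\ge e^{-1}\theta^{\alpha(d+1)/2}.$$

*(iii) If the schedule is SupExponential$(\lambda_t,t)$, the recursion is not efficient on any event.*

*Proof.* Draw $A$ as a standard normal vector in the space of symmetric matrices with the Frobenius inner product. Draw $\ell$ as an independent standard normal vector. We prove (6.4) and (6.5) below almost surely on $\{A\succ0\}$ under this mixture. By Fubini's theorem, they then hold almost surely for almost every fixed $(A,\ell)$ with $A\succ0$. In this proof, constants in $\mathcal O(\cdot)$ may depend on the sample path.

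*Part A. Accurate iterates reveal little about $A$.* Let $\tilde X_j=(X_j,-1)\in\mathbb R^{d+1}$ and

$$M_k=I+\sum_{j\le k}\sigma_j^{-2}\tilde X_j\tilde X_j^T.$$

Let $T_k\sim\sigma_k^{-2}$ be the last diagonal entry of $M_k$. Let $S_k$ be its $d\times d$ Schur complement, with eigenvalues $\varsigma_1,\dots,\varsigma_d$. Given $\mathcal F_k$, the pair $(A,\ell)$ is normal, with precision form

$$T_k\|\ell-A\bar X_k\|^2+\operatorname{tr}(AS_kA),\qquad \bar X_k=T_k^{-1}\sum_{j\le k}\sigma_j^{-2}X_j.$$

The determinant of this form is $T_k^dJ_k$, where

$$J_k=\prod_{i\le j}\frac{\varsigma_i+\varsigma_j}2\ge(\det S_k)^{(d+1)/2}.$$

Given $\mathcal F_{j-1}$, the vector $G_j$ is normal with some covariance $\Sigma_j$. Observing it multiplies the determinant of the precision by $\det(\Sigma_j/\sigma_j^2)$. As $T_j\sigma_j^2\ge1$, we get $J_j/J_{j-1}\le\det(T_{j-1}\Sigma_j)$.

Let $\zeta_{j1},\dots,\zeta_{jd}$ be the coordinates of $G_j$ in an eigenbasis of $\Sigma_j$, each divided by its conditional standard deviation. The arithmetic-geometric mean inequality gives $(\|G_j\|^2/d)^d\ge\det\Sigma_j\prod_i\zeta_{ji}^2$. Hence

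$$\log J_j-\log J_{j-1}\le2d(\log^+R_j+\chi_j), \tag{6.1}$$

where

$$\chi_j=\frac1d\sum_i\log^+\frac1{|\zeta_{ji}|}+r_j\|\xi_j\|+\frac12\log(T_{j-1}\sigma_{j-1}^2)\ge0.$$

Each $\zeta_{ji}$ is $\mathcal F_j$-measurable and has conditional density at most $(2\pi)^{-1/2}$. The first term of $\chi_j$ therefore has conditional mean at most $\sqrt{2/\pi}$ and bounded conditional variance. The other two terms tend to zero in Cesàro mean. By the martingale strong law, $\limsup_kk^{-1}\sum_{j\le k}\chi_j<1$.

*Part B. Accurate iterates force $J_k$ to be large.* Let $\mathcal A_j$ be the affine hull of $X_{j-d+1},\dots,X_j$. It lies in an $\mathcal F_{j-1}$-measurable hyperplane. Given $\mathcal F_{j-1}$ and $A$, the vector $\ell=Ax^*$ is normal with covariance $I/T_{j-1}$. Its distance from $A\mathcal A_j$ is thus below $j^{-2}T_{j-1}^{-1/2}$ with probability at most $j^{-2}$. By the Borel–Cantelli lemma, $\operatorname{dist}(x^*,\mathcal A_j)\ge2j^{-3}\sigma_{j-1}$ for all large $j$.

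Call $j$ *regular* if $\|X_{j+1}-x^*\|\le j^{-3}\sigma_{j-1}$. If $j$ is not regular, then

$$\log R_{j+1}\ge\log(1/r_j)-\mathcal O(\log j). \tag{6.2}$$

If $j$ is large and regular, then $\operatorname{dist}(X_{j+1},\mathcal A_j)\ge j^{-3}\sigma_{j-1}$.

Suppose that $k-d,\dots,k-1$ are all regular. The number $|\det(\tilde X_{k-d},\dots,\tilde X_k)|$ is the product of the distances from each point to the affine hull of its predecessors in this list. Keeping only these $d+1$ terms of $M_k$ gives

$$T_k\det S_k=\det M_k\ge\sigma_k^{-2}\prod_{j=k-d}^{k-1}(j^3r_j)^{-2}.$$

Consequently,

$$\log J_k\ge d(d+1)\log(1/r_{k-d})-\mathcal O(\log k). \tag{6.3}$$

*Part C. Conclusion.* Fix a rational $\gamma>0$, and let $i\to\infty$ through the indices with $r_i\le e^{-\gamma i}$, assuming there are infinitely many. We claim that

$$\liminf_i\frac1i\sum_{j\le i+\sqrt i}\log^+R_j\ge\frac{d+1}2\gamma-1. \tag{6.4}$$

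If $[i,i+\sqrt i-1]$ contains $d$ consecutive regular indices, compare (6.3) with the sum of (6.1). Otherwise that interval contains at least $\sqrt i/d-2$ irregular indices. By (6.2), each contributes at least $\gamma i/2$ to the sum. This proves (6.4).

Under the hypothesis of (i), (6.4) applies for every rational $\gamma>0$. Fatou's lemma then gives $\sup_k\mathbb E[\mathbb I_{\mathcal C}\log^+R_k]=\infty$ whenever $\mathbb P(\mathcal C)>0$. For (ii), let $\gamma\uparrow\alpha\log\theta$.

For (iii), both $\log T_k$ and $\log(1/r_k)$ are of exact order $t^k$. So there are deterministic $c_1,c_2>0$ such that, eventually, the right side of (6.3) exceeds $c_1t^k$, while $\log J_k\le c_2t^k$ on paths where $\{X_k\}$ is bounded. Choose $n\ge d$ with $c_2t^{-n}\le c_1/2$. If $k-d,\dots,k-1$ are regular, then $\log J_k-\log J_{k-n}\ge c_1t^k/2$, and we apply (6.1) with $\chi_j=\mathcal O(j)$. If they are not, we apply (6.2). In either case,

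$$\max_{k-n<j\le k}R_j\to\infty\quad\text{on paths where }\{X_k\}\text{ is bounded}. \tag{6.5}$$

Efficiency on an event would make this maximum tight on that event, so (iii) follows. □

Part (iii) does not conflict with [14, Theorem 6.8]. It shows that the super-exponential regime found there needs curvature information from a source other than gradient estimates at the iterates.

We turn to BFGS, for which two lemmas are needed. The first says that a small error in $X_{k+2}$ certifies a small error in the whole matrix $H_k$. Its proof must account for the fact that the same noise enters both the step and the update.

**Lemma 6.2.** *Let the postulates of Theorem 5.1 hold, and let $k\ge1$ and $\Lambda\ge1$. Outside an event of probability at most $C(\Lambda^{-1}+\Lambda^{d^2}\sigma_{k-1})$, the following hold on $\mathcal C$.*

*(i) $Z_k\ge1/\Lambda$ and $b_k\le C(\Lambda r_k/Z_k+\|X_k\|)$.*

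*(ii) $\|E_k\|\le C\big(\Lambda^{d+1}r_k(1+Z_{k+2})+\|X_k\|\big)$.*

*Proof.* By (5.6) and Markov's inequality, we may assume that $Z_k\ge1/\Lambda$ and $\|\xi_k\|,\|\xi_{k+1}\|\le\Lambda$. Then $\|y_k-s_k\|\le2\Lambda\sigma_k+C\|X_k\|^2$, which gives (i).

For (ii), define $\Gamma(H,s,g)=g-U(H,s,g+H^{-1}s)g$, so that

$$X_{k+2}=\Gamma(H_k,s_k,G_{k+1})-(G_{k+1}-X_{k+1}). \tag{6.6}$$

With $\rho=1/(s^Tg+s^TH^{-1}s)$ and $\phi=\rho s^Tg$, multiplying out the update gives

$$\Gamma=-(H-I)g+\phi Hg+\big((1-\phi)\rho\,g^THg-\phi^2\big)s.$$

The last two terms are homogeneous of degree one in $(s,g)$ and vanish to second order at $g=0$. Put $u=s/\|s\|$, $Q=I-uu^T$, and $p=g/\|s\|$. At $H=I$, their quadratic part is $\|s\|\big((u^Tp)p+\|Qp\|^2u\big)$. Therefore, when $\|H-I\|$ and $\|p\|$ are $\mathcal O(\delta)$,

$$\begin{aligned}\partial_g\Gamma&=-(H-I)+(u^Tp)I+pu^T+2u(Qp)^T+\mathcal O(\delta\|p\|),\\ \partial_s\Gamma&=\mathcal O(\delta\|p\|),\qquad \partial_H\Gamma=\mathcal O(\|g\|).\end{aligned} \tag{6.7}$$

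Condition on $\mathcal F_{k-1}$, on the event $\mathcal C_k^-\cap\{Z_k\ge1/\Lambda\}$. Let $\zeta=\sigma_k\xi_k$ range over the ball $\mathcal B$ about $0$ of radius $\sigma_k\min(\Lambda,1/w_k)$. Let $\Xi(\zeta)$ be the right side of (6.6) with $G_{k+1}$ replaced by $g=\nabla f(X_{k+1})$. By (6.7), $\|X_{k+2}-\Xi(\zeta)\|\le C\Lambda\sigma_{k+1}$ on the part of $\mathcal C$ under consideration.

From now on $E,u,Q$ denote the values of $E_k,u_k,Q_k$ at $\zeta=0$. Set $\nu=\Lambda^2r_k+\|X_k\|$, so that $\|\zeta\|/\|X_k\|\le\nu$ on $\mathcal B$. By (5.5) and the first identity in (5.4), taken with $\xi_{k+1}=0$, we have throughout $\mathcal B$

$$E_k=E+\mathcal O(\nu),\qquad u_k=u+\mathcal O(\nu),\qquad p=Eu+\mathcal O(\delta\|E\|+\nu).$$

Also $\partial_\zeta g=-I+\mathcal O(\delta)$ and $\partial_\zeta(g-X_{k+1})=\mathcal O(\nu)$. The chain rule, (5.5), and (6.7) now give

$$\partial_\zeta\Xi=-L+\mathcal O(\delta\|E\|+\nu),\qquad L=(u^TEu)I-QEQ+uu^TEQ. \tag{6.8}$$

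The blocks of $E$ can be recovered from $L$, since

$$u^TLu=u^TEu,\qquad u^TLQ=u^TEQ,\qquad QLQ=(u^TEu)Q-QEQ.$$

Hence $\|E\|\le3\|L\|$.

If $\|E\|\le C_1\nu$, where $C_1$ is a large constant, then (ii) holds. Otherwise, for small $\delta$, the error term in (6.8) is at most $\|E\|/6$. Let $v$ be a leading right singular vector of $L$. For $\zeta,\zeta'\in\mathcal B$ and $z=\zeta-\zeta'$, integration along the segment gives

$$\|\Xi(\zeta)-\Xi(\zeta')\|\ge\tfrac16\|E\|\big(|v^Tz|-\|z-vv^Tz\|\big).$$

Take $h=\Lambda^{-d}$, and consider the values of $\xi_k$ for which $\zeta\in\mathcal B$ and $\|\Xi(\zeta)\|\le h\sigma_k\|E\|$. Two such values whose projections on $v^\perp$ are within $h$ of each other are themselves within $Ch$. The set of these values is thus covered by $C(\Lambda/h)^{d-1}$ balls of radius $Ch$. By Assumption 3.2, its probability is at most $C\Lambda^{d^2-1}(\Lambda^{-d^2}+\sigma_k)$. Outside it,

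$$\Lambda^{-d}\sigma_k\|E\|\le\sigma_{k+1}(Z_{k+2}+C\Lambda),$$

and (ii) follows because $r_{k+1}\le r_k$. □

The second lemma measures how quickly BFGS repairs its matrix. Log-determinant potentials are classical in this subject [3]. We need one that registers errors at every scale above a threshold $t>0$. For a symmetric matrix $E$ with eigenvalues $e_1,\dots,e_d$, define

$$\Phi_t(E)=\int_t^\infty\log|\det(I+\mathrm iE/v)|\,\frac{dv}v=\sum_j\int_t^\infty\frac12\log\Big(1+\frac{e_j^2}{v^2}\Big)\frac{dv}v.$$

Comparing the integrand with $\log^+(|e_j|/v)$ gives the first bound below, and Weyl's inequality gives the second:

$$0\le\Phi_t(E)-\frac12\sum_j\Big(\log^+\frac{|e_j|}t\Big)^2\le d,\qquad |\Phi_t(E)-\Phi_t(E')|\le\frac{d\,\|E-E'\|}t. \tag{6.9}$$

**Lemma 6.3.** *Let the postulates of Theorem 5.1 hold. On $\mathcal C$, the decrease $D_k(t)=\Phi_t(E_k)-\Phi_t(\hat E_k)$ is nonnegative and nonincreasing in $t$. Moreover, for every positive $t\ge b_k$,*

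$$D_k(t)+D_{k+1}(t)\ge(2\log2-C\delta)\log^+(a_k/t)-C\log(1/\delta).$$

*Proof.* For $v>0$, let $P_k=(I+\mathrm iE_k/v)^{-1}$ and $\mu_k=u_k^TP_ku_k$. Cramer's rule gives $\mu_k=\det(I+\mathrm i\hat E_k/v)/\det(I+\mathrm iE_k/v)$, so

$$D_k(t)=\int_t^\infty\log\frac1{|\mu_k|}\,\frac{dv}v.$$

Since $|\mu_k|\le1$, the first assertion holds. Writing $\omega_k=\operatorname{Re}\mu_k$ and diagonalizing $E_k$, we also find that

$$\|P_ku_k\|^2=\omega_k,\quad \|u_k-P_ku_k\|^2=1-\omega_k,\quad \|E_kP_k\|\le v,\quad \int_0^\infty|\operatorname{Im}\mu_k|\frac{dv}v\le\frac\pi2. \tag{6.10}$$

We may assume $t/\delta\le\delta a_k$, since otherwise the asserted lower bound is negative for large $C$. We claim that for $v\in[t/\delta,\delta a_k]$,

$$\log\frac1{|\mu_k\mu_{k+1}|}\ge2\log2-C\delta-2|\operatorname{Im}\mu_k|-2|\operatorname{Im}\mu_{k+1}|. \tag{6.11}$$

This is clear if $|\mu_k|\le1/4$, so suppose $|\mu_k|>1/4$. Let $z=E_ku_k/a_k$ and $\hat P=(I+\mathrm i\hat E_k/v)^{-1}$. Since $b_k\le\delta v\le\delta^2a_k$, (5.4) and (5.2) give

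$$u_{k+1}=-z+\mathcal O(\delta),\qquad P_{k+1}=\hat P+\mathcal O(\delta).$$

We bound the two terms of $\hat Pz=(u_k^Tz)u_k+\hat PQ_kz$. By (6.10),

$$|u_k^Tz|\le|z^TP_ku_k|+\|u_k-P_ku_k\|\le v/a_k+\sqrt{1-\omega_k}.$$

For the other term, apply $Q_k$ to the identity $(I+\mathrm iE_k/v)P_ku_k=u_k$. This yields

$$(I+\mathrm i\hat E_k/v)Q_kP_ku_k=-(\mathrm i\mu_ka_k/v)Q_kz,$$

so $\|\hat PQ_kz\|\le v/(|\mu_k|a_k)\le4\delta$. It follows that $\sqrt{\omega_{k+1}}\le\sqrt{1-\omega_k}+C\delta$, and hence

$$\omega_k+\omega_{k+1}\le1+C\delta.$$

The tangent line bound $\log(1/x)\ge\log2+1-2x$, applied at $|\mu_k|$ and $|\mu_{k+1}|$, now proves (6.11). Integrate (6.11) against $dv/v$ over $[t/\delta,\delta a_k]$ and use (6.10). □

We can now prove the main result.

**Theorem 6.4.** *(Efficiency of BFGS.) Fix $\theta>1$ with $\theta^{2\alpha(d-1)}<2$. Let the postulates of Theorem 5.1 hold with $\delta$ small enough, depending also on $\theta$ and $\alpha$. Suppose that*

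$$m_{k+1}m_{k-1}\le\theta m_k^2\quad\text{for all large }k.$$

*Then the following hold for the event $\mathcal C$ of Theorem 5.1.*

*(i) BFGS is log-efficient on $\mathcal C$. More precisely, there are $c,C'>0$ such that for all $k$ and all $x\ge1$,*

$$\mathbb P\big(\mathcal C\cap\{W_k^\alpha\|X_{k+1}-x^*\|>x\}\big)\le C'\exp(-c\sqrt{\log x}).$$

*(ii) $\mathbb I_{\mathcal C}\|H_k-A^{-1}\|=\mathcal O_p\big((m_{k-1}/m_k)^\alpha\big)$, and $H_k\to A^{-1}$ almost surely on $\mathcal C$.*

*Proof.* Let $\gamma=\alpha\log\theta$, so that $1\le r_k/r_{k+1}\le e^\gamma$ for large $k$. By hypothesis there are real numbers $n>d-1$ and $\lambda$ with $2n\gamma<\lambda<\log2$. Take $\delta$ so small that the coefficient in Lemma 6.3 is at least $2\lambda$. Set $\beta=(\lambda-2n\gamma)/(8n)$, and choose $\epsilon>0$ such that

$$\tfrac12(d-1)\big(2+(d+2)\epsilon\big)^2<2n. \tag{6.12}$$

Fix a large target iteration $K$ and a number $\tau\in[\tau_*,K]$, where $\tau_*$ is a large constant. In this proof, constants may depend on the choices above and on the schedule, but not on $k$, $K$, or $\tau$. For $k\le K$ define

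$$\tau_k=\tau+\beta(K-k),\qquad t_k=r_ke^{-\tau_k},\qquad \Lambda_k=e^{\epsilon\tau_k},$$

and

$$V_k=\Phi_{t_k}(\hat E_k)+\Psi_k+\lambda\log^+Z_k,\qquad \Psi_k=\min\Big(\tfrac12D_k(t_k),\ \lambda\log^+\frac{a_k}{t_k}\Big).$$

We show by induction that, on $\mathcal C$ and outside an event of probability $Ce^{-\epsilon\tau}$,

$$V_k\le2n\tau_k^2\quad\text{for }k_1\le k\le K, \tag{6.13}$$

where $k_1=\lceil\epsilon_1K\rceil$ for a small constant $\epsilon_1>0$.

*Part A. The start of the induction.* We have $\log(1/r_k)\le Ck$ and $\log(1/\sigma_k)\le Ck^2$. The matrix $\hat E_k$ has rank at most $d-1$, and $\|E_k\|\le1$. So (6.9) gives

$$V_{k_1}\le\tfrac12(d-1)(\tau_{k_1}+Ck_1)^2+C(k_1^2+\tau_{k_1}).$$

Since $\tau_{k_1}\ge\beta K/2$, (6.13) holds at $k_1$ when $\epsilon_1$ is small and $K$ is large.

For $k_1-2\le k\le K$, both $1/t_k$ and $\Lambda_k$ are at most $e^{CK}$. On the other hand, $\sigma_k$ and the bound $(C/k)^{k/2}$ on $\|X_k\|$ decay faster than any exponential. For large $K$ we therefore have $\|X_k\|\le t_k$ and $\Lambda_k^{d^2}\sigma_{k-1}\le1/\Lambda_k$ throughout this range. Apply Lemma 6.2 with $\Lambda=\Lambda_k$ at each such $k$. The exceptional events have total probability at most $C\sum_k\Lambda_k^{-1}\le Ce^{-\epsilon\tau}$, and we discard them.

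Now assume that (6.13) holds at some $k<K$.

*Part B. The case $Z_k\ge\Lambda_ke^{\tau_k}$.* Lemma 6.2(i) gives $b_k\le Ct_k$. By (5.4), and because $\log Z_k\geq\tau_k$,

$$\log^+Z_{k+1}\le\log Z_k-\tau_k+\log^+(a_k/t_k)+C. \tag{6.14}$$

Let $x_j=\log^+(|e_j|/t_k)$, where the $e_j$ are the eigenvalues of $\hat E_k$. At most $d-1$ of the $x_j$ are nonzero, and $\frac12\sum_jx_j^2\le2n\tau_k^2$. The Cauchy–Schwarz inequality gives $\sum_jx_j\le2n\tau_k$. Since $t_{k+1}\ge e^{-\gamma}t_k$, (5.2) and (6.9) imply

$$\Phi_{t_{k+1}}(E_{k+1})\le\Phi_{t_k}(\hat E_k)+2n\gamma\tau_k+C. \tag{6.15}$$

Next apply Lemma 6.3 with $t=\max(t_k,t_{k+1},b_k)\le Ct_k$. Whichever term attains the minimum in $\Psi_k$, we obtain

$$\Psi_k+\tfrac12D_{k+1}(t_{k+1})\ge\lambda\log^+(a_k/t_k)-C. \tag{6.16}$$

By definition,

$$V_{k+1}\le\Phi_{t_{k+1}}(E_{k+1})-\tfrac12D_{k+1}(t_{k+1})+\lambda\log^+Z_{k+1}.$$

Substituting (6.14)–(6.16) and taking $\tau_*$ large gives

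$$V_{k+1}\le V_k-(\lambda-2n\gamma)\tau_k+C\le2n\tau_k^2-4n\beta\tau_k\le2n\tau_{k+1}^2.$$

*Part C. The case $Z_k<\Lambda_ke^{\tau_k}$.* Lemma 6.2(ii), at index $k-2$, gives $\|E_{k-2}\|\le C\Lambda_k^{d+2}e^{\tau_k}r_k$. Lemma 6.2(i) gives $b_j\le C\Lambda_k^2r_k$ for $j=k-2,k-1,k$. By (5.2),

$$\max(\|E_k\|,\|E_{k+1}\|)\le Ct_{k+1}\exp\big((2+(d+2)\epsilon)\tau_k\big).$$

Hence $\Psi_{k+1}\le C\tau_k$ and, by (5.4), $\log^+Z_{k+1}\le C\tau_k$. Using (6.9) and (6.12), and again taking $\tau_*$ large,

$$V_{k+1}\le\tfrac12(d-1)\big(2+(d+2)\epsilon\big)^2\tau_k^2+C\tau_k\le2n\tau_{k+1}^2.$$

This completes the induction.

*Part D. Conclusion.* At $k=K$, (6.13) gives

$$\mathbb P\big(\mathcal C\cap\{\log Z_K>2n\tau^2/\lambda\}\big)\le Ce^{-\epsilon\tau},\qquad \tau_*\le\tau\le K.$$

On $\mathcal C$ we always have $\log Z_K\le CK^2$. After changing the constants, the displayed bound therefore extends to all $\tau\geq0$ and all $K$. Since $W_k\sim m_k$, this is the tail bound in (i). Integrating it gives log-efficiency.

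The same instance of (6.13) gives $\|\hat E_K\|\le t_Ke^{2\sqrt n\,\tau}$. With (5.2) and Lemma 6.2(i), this yields $\|E_{K+1}\|\le Ce^{C\tau}r_{K+1}$ outside the exceptional event, which is the first claim in (ii). Finally, $\|E_k\|+C\sum_{j\ge k}b_j$ is nonincreasing on $\mathcal C$ by (5.2). So $\|E_k\|$ converges there, and by the first claim its limit is almost surely zero. □

For sample means and $d\ge2$, letting $\theta$ approach $2^{1/(d-1)}$ shows that BFGS can spend a budget $W$ efficiently in about

$$\sqrt{2(d-1)\log_2W}$$

iterations as $W\to\infty$. Geometric sampling needs order $\log W$ iterations. By Theorem 6.1(i), no log-efficient one-point recursion improves on the order $\sqrt{\log W}$. The two theorems apply to the same problems, since for a fixed start (5.1) holds on an open set of quadratics.

Assertion (ii) is a benefit of the noise. Without noise, the BFGS matrices need not converge to the inverse Hessian [4].

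When $d=1$, BFGS is the secant method, and Theorem 6.4 allows every $\theta$. Yet Theorem 6.1(iii) excludes all super-exponential schedules, although the noise-free secant method has order $(1+\sqrt5)/2$.

Our last result shows that large $\theta$ can fail in the plane. It perturbs the planar dynamics of unit-step BFGS, which Powell [15] studied without noise.

**Theorem 6.5.** *(Too much sampling.) Let $d=2$ and $f(x)=\frac12\|x\|^2$, and let the $\xi_k$ be iid uniform on the unit disc. Let the schedule be LogQuadratic$(\theta)$ with $\theta^{2\alpha}>4$. For small $e_0>0$, take $X_0=(e_0,e_0)$ and $H_0=\operatorname{diag}(1+e_0,1)$. If $m_0$ and $m_1/m_0$ are large enough, then (5.1) holds with $\delta=3e_0$, but $Z_k\to\infty$ on $\mathcal C$.*

*Proof.* Condition (5.1) is immediate. Put $v_0=(1,0)$ and $b_{-1}=0$. For $k\ge1$, write $\hat E_{k-1}=e_kv_kv_k^T$, where $v_k$ is a unit vector orthogonal to $u_{k-1}$. Then $E_k=e_kv_kv_k^T+\mathcal O(b_{k-1})$. Define

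$$p_k=(u_k^Tv_k)^2,\qquad \beta_k=\frac{b_{k-1}+b_k}{e_k},\qquad \psi_k=\frac{\sigma_k}{e_k\|X_k\|}.$$

We have $p_0=\frac12+\mathcal O(e_0)$. Since $f$ is quadratic and the noise is bounded, $b_k\le Ce_k\psi_k$.

Suppose that $e_k>0$, $p_k\ge1/4$, and $\beta_k$ is small. Then (5.4) gives $u_{k+1}=\pm v_k+\mathcal O(e_k+\beta_k)$. Since $(v_k^Tv_{k+1})^2=1-p_k$, we obtain

$$p_{k+1}=1-p_k+\mathcal O(e_k+\beta_k),\quad \frac{e_{k+1}}{e_k}=1-p_k+\mathcal O(\beta_k),\quad \|X_{k+1}\|\ge\frac{e_k\|X_k\|}C. \tag{6.17}$$

Choose $\epsilon\in(0,1/8)$ with $q=\frac12-2\epsilon\ge\theta^{-\alpha}$. We claim that

$$|p_k-\tfrac12|\le\epsilon,\qquad \psi_k\le2^{-k}e_0,\qquad q\le e_k/e_{k-1}\le\tfrac34,$$

the last for $k\geq1$. The claim holds at $k=0$ when $m_0$ is large. Suppose it holds up to $k$. Then $\beta_j\le C2^{-j}e_0$ for $j\le k$, so the error terms in (6.17) sum to $\mathcal O(e_0)$. For small $e_0$, this gives the first and third inequalities at $k+1$. Also, when $m_1/m_0$ is large,

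$$\frac{\psi_{k+1}}{\psi_k}\le\frac{Cr_{k+1}}{e_{k+1}}\le\frac{Cr_1\theta^{-\alpha k}}{e_0q^{k+1}}\le\frac12.$$

This proves the claim. By (6.17), $Z_{k+1}\ge1/(C\psi_k)\to\infty$. □

## 7. Concluding Remarks.

When curvature must be learned from the iterates, the efficient sampling rates are limited by the information those iterates carry. We have located this limit at $\log m_k=\Theta(k^2)$ and shown that BFGS reaches it without modification. Several matters remain open.

1. The order $k^2$ is sharp, but we have not found the exact threshold in $\theta$ for BFGS. In the plane, Theorems 6.4 and 6.5 place the critical value of $\theta^{2\alpha}$ between $2$ and $4$. The loss appears to come from Part C of the proof of Theorem 6.4, which bounds every eigenvalue by the largest.

2. The BFGS results are local, and (5.1) excludes geometric schedules. Under such schedules the relative noise in the secant pairs of an efficient run does not vanish, so skipped updates would have to be analyzed. Line searches and adaptively chosen sample sizes are also not covered.

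3. The tail bound in Theorem 6.4 controls all moments of $\log^+Z_k$, but no positive moment of $Z_k$. Its constants also depend on $d$. We do not know whether so heavy a tail really occurs, or whether the typical error is within a dimension-free factor of the estimator's own error.
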